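# First-Order Sequential Quadratic Programming Is Exactly Riemannian Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that first-order Sequential Quadratic Programming (SQP), run with short steps near a compact constraint manifold, projects exactly onto Riemannian gradient descent. A canonical $C^\infty$ projection sends every SQP trajectory to a Riemannian gradient trajectory, with the same objective, the same stepsize and one fixed retraction. Each infeasible trajectory merges with the trajectory of exactly one feasible start at rate $(k!)^{-1+o(1)}$, without convexity or nondegeneracy. If the step length is capped, the results hold for every stepsize below $1/L$, where $L$ is the largest norm of the Riemannian Hessian. The threshold and the exponent are sharp, and a $C^\infty$ projection can fail to exist if the normal step is damped.

## 1 Introduction

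We study the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal M=\{x\in\mathbb R^n:F(x)=0\},
$$

with a smooth objective $f$ and $m<n$ smooth constraints. The first-order SQP method minimizes $\langle\nabla f(x_k),x-x_k\rangle+\|x-x_k\|^2/(2\eta)$ over the linearized constraints. In closed form,

$$
x_{k+1}=T(x_k)=x_k-\eta\operatorname{grad}f(x_k)-\nabla F(x_k)^\dagger F(x_k),\tag{1}
$$

where $\operatorname{grad}f(x)$ is the projection of $\nabla f(x)$ onto $\ker\nabla F(x)$. Its iterates are generally infeasible. Riemannian gradient descent stays on $\mathcal M$ by means of a retraction $R$:

$$
y_{k+1}=R_{y_k}(-\eta\operatorname{grad}f(y_k)).\tag{2}
$$

Bai and Mei [BM18] observed that the two methods behave almost alike near $\mathcal M$, and obtained convergence rates for (1) by treating the difference as an error term. We ask whether the error term can be removed. Is there a single map $\Pi$ onto $\mathcal M$ such that $y_k=\Pi(x_k)$ satisfies (2) for every start and at every iteration?

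The nearest-point projection does not work in general. Two iterates with the same nearest point see different gradients, so their successors have different nearest points. Near a saddle, this discrepancy grows exponentially.

### 1.1 Contribution and related work

We show that the answer is yes. We construct a map $\Pi$ that fixes $\mathcal M$ and satisfies

$$
\Pi\circ T=\Pi\circ T\circ\Pi .\tag{3}
$$

Thus projecting once at the end of a run gives the same point as projecting before and after every step. The latter procedure is (2), with $R_y(u)=\Pi(y+u)$. Our contributions are as follows.

1. We prove that $\Pi$ exists, is unique in a natural class, and is $C^\infty$ jointly in the point and the stepsize (Theorem 1). The function $f\circ\Pi$ obeys the usual descent inequality along SQP iterates, with no penalty term and no error term.
2. We prove that SQP forgets its initial infeasibility at a factorial rate, however slowly the iterates themselves converge. At the same rate, the iterates approach a $C^\infty$ invariant manifold that touches $\mathcal M$ at the critical points (Theorem 2).
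3. We show that the stepsize threshold and the factorial exponent cannot be improved, and that the result fails for every fixed damping of the normal step (Theorem 3).

**Related work.** Exact relations between SQP and Riemannian methods are known for Newton-type steps taken from feasible points [MM05, ATMA09]. Goyens and Feppon [GF26] identify the SQP direction with a landing direction [AP22] in a suitable metric, which relates two infeasible methods. Infeasible first-order methods are also known to attain the Riemannian $O(\varepsilon^{-2})$ complexity [STM+23]. To our knowledge, no earlier work identifies their trajectories with those of a feasible method.

The closest results concern the case $\eta=0$, in which (1) is Newton's method for $F=0$. Its limit map is smooth [Bey93] and defines a second-order retraction [ADM+02, Zha20]. Chen, He and Huang [CHH26] obtain retractions from a broad class of alternating projection schemes in the same way. In those settings every point of $\mathcal M$ is fixed. For $\eta>0$ the iterates travel along $\mathcal M$, and their limit can be discontinuous in the start or fail to exist.

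In dynamical terms, the fibers of $\Pi$ form a stable foliation, and our invariant cone argument comes from the theory of normal hyperbolicity [Fen74, HPS77, NS13]. The standard theorems there give geometric rates, and give $C^r$ regularity under a gap condition that tightens as $r$ grows. We obtain all $r$ at one stepsize, and a factorial rate, by combining two features of SQP: the normal contraction factor is bounded by a multiple of the step length, and the step lengths are square summable. Theorem 3(c) shows that normal hyperbolicity alone cannot give this conclusion. We also use an interpolation argument familiar from Nash–Moser theory [Hör76], and Yomdin's quantitative Sard theorem [Yom83].

**Paper organization.** Section 2 gives the assumptions and the geometry near $\mathcal M$. Section 3 states the results, and Sections 4 to 6 prove them. Section 7 treats orthogonality constraints. Two standard tools are collected in the appendix.

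### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $A^\dagger$ for the pseudoinverse, and $\mathsf D$ for the differential. Composition is written by juxtaposition, and $T^k$ is the $k$-th iterate of $T$. The closed ball of radius $\delta$ about $0$ in $\mathbb R^m$ is $B_\delta$. A sequence is *negligible* if it is $O(\lambda^k)$ for every $\lambda>0$.

## 2 Preliminaries

### 2.1 Assumptions

The following assumptions hold throughout.

**Assumption 1 (Smoothness).** The functions $f$ and $F$ are $C^\infty$ on an open set $\Omega\subseteq\mathbb R^n$.

**Assumption 2 (Manifold structure).** The Jacobian $\nabla F$ has rank $m$ on $\Omega$, and $\mathcal M=\{x\in\Omega:F(x)=0\}$ is nonempty, compact and connected.

Several components can be handled one at a time by shrinking $\Omega$. We assume nothing about the critical points of $f$. Let

$$
L=\max_{y\in\mathcal M}\|\operatorname{Hess}f(y)\|,
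$$

where $\operatorname{Hess}$ is the Riemannian Hessian, and fix any $\bar\eta>0$ with $\bar\eta L<1$.

### 2.2 Geometry near the manifold $\mathcal M$

Let $\mathsf P_x$ be the orthogonal projector onto $\ker\nabla F(x)$, and abbreviate $g(x)=\operatorname{grad}f(x)=\mathsf P_x\nabla f(x)$. A *retraction* is a smooth map $(y,u)\mapsto R_y(u)\in\mathcal M$, defined for small tangent vectors $u$ at $y$, with $R_y(0)=y$ and $\mathsf DR_y(0)=\mathrm{id}$.

The nearest-point projection $\pi$ onto $\mathcal M$ is smooth near $\mathcal M$, and $\mathsf D\pi(y)=\mathsf P_y$ for $y\in\mathcal M$. The pair $(\pi,F)$ maps a neighborhood of $\mathcal M$ diffeomorphically onto a neighborhood of $\mathcal M\times B_{\delta_0}$, for some $\delta_0>0$. In these coordinates, define the tube $\mathcal M_\delta\cong\mathcal M\times B_\delta$ and the level sets $\mathcal M^z\cong\mathcal M\times\{z\}$.

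The letter $C$ denotes constants that depend only on $(f,F,\bar\eta)$ and may change from line to line. Constants with further dependence are written $C'$. For $x\in\mathcal M_{\delta_0}$ and $u\in\mathbb R^n$, compactness gives

$$
\|x-\pi x\|\le C\|F(x)\|,\qquad \|u\|/C\le\|\mathsf D\pi(x)u\|+\|\nabla F(x)u\|\le C\|u\|.\tag{4}
$$

The function $\tilde f=f\circ\pi$ satisfies, for $y\in\mathcal M$,

$$
\nabla\tilde f(y)=g(y),\qquad \mathsf P_y\nabla^2\tilde f(y)\mathsf P_y=\mathsf P_y\mathsf Dg(y)\mathsf P_y=\operatorname{Hess}f(y).\tag{5}
$$

### 2.3 The SQP iterate with a step cap

Our argument needs short steps, which is a weaker requirement than a small stepsize. To separate the two, we allow a cap $\rho\in(0,\infty]$ on the tangent step. From now on, $T(x)=x+\Delta(x)$, where $\Delta=v+\nu$ and

$$
v(x)=-\eta_x\,g(x),\qquad \eta_x=\frac{\eta}{\sqrt{1+\eta^2\|g(x)\|^2/\rho^2}},\qquad \nu(x)=-\nabla F(x)^\dagger F(x).
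$$

The choice $\rho=\infty$ is the plain method (1). In all cases the linearized constraint holds:

$$
F(x)+\nabla F(x)\Delta(x)=0.\tag{6}
$$

Let $G_f=\max_{\mathcal M_{\delta_0}}\|g\|$. We call $(\eta,\rho)$ *$\delta$-admissible* if

$$
0\le\eta\le\bar\eta\qquad\text{and}\qquad\min\{\eta G_f,\rho\}\le\delta .
$$

This covers the plain method with any sufficiently small stepsize. It also covers every $\eta\le\bar\eta$ when $\rho\le\delta$.

## 3 Main results

### 3.1 Exact equivalence theorem

**Theorem 1 (SQP projects onto Riemannian gradient descent).** *Let $\delta>0$ be sufficiently small, let $U=\mathcal M_\delta$, and let $(\eta,\rho)$ be $\delta$-admissible. Then $T(U)\subset\operatorname{int}U$, and there is a $C^\infty$ map $\Pi:U\to\mathcal M$ that fixes $\mathcal M$ pointwise, satisfies (3), and has the following properties.*

*(a) The map $R_y(u)=\Pi(y+u)$, $\|u\|\le\delta$, is a retraction. For every SQP trajectory $(x_k)$ in $U$, the points $y_k=\Pi x_k$ satisfy*

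$$
y_{k+1}=S(y_k):=R_{y_k}\big(-\eta_{y_k}\operatorname{grad}f(y_k)\big),\qquad \|x_k-y_k\|\le C\|F(x_k)\|.
$$

*(b) The maps $S:\mathcal M\to\mathcal M$ and $(\Pi,F):U\to\mathcal M\times B_\delta$ are diffeomorphisms.*

*(c) We have $f(y_{k+1})\le f(y_k)-\tfrac12\eta_{y_k}\|\operatorname{grad}f(y_k)\|^2$.*

*(d) For fixed $\rho$, the map $\Pi$ is $C^\infty$ jointly in $(x,\eta)$, including at $\eta=0$. With $C'$ independent of $\eta$, the retraction and the exponential map satisfy*

$$
\|R_y(u)-\operatorname{Exp}_y(u)\|\le C'(\eta+\|u\|)\|u\|^2 .
$$

*Moreover, $\Pi$ is the only $C^1$ map $U\to\mathcal M$ that fixes $\mathcal M$, satisfies (3), and makes $\Pi T|_{\mathcal M}$ a diffeomorphism.*

**Remark.** The retraction depends on $f$ and $\eta$, and Section 6 shows that this dependence of $\Pi$ is unavoidable. It does not depend on the start or on the iteration, and by (d) its derivatives stay bounded as $\eta\to0$. For the plain method, (d) also shows that $S$ differs from a geodesic gradient step by $O(\eta^3\|\operatorname{grad}f\|^2)$. This is consistent with the close agreement seen in the experiments of [BM18].

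The equivalence extends to every trajectory that ever comes near $\mathcal M$, and it holds from the first iteration.

**Corollary 1 (Far from the manifold).** *Let $\mathcal B$ be the open set of starts whose iterates remain in $\Omega$ and eventually enter $U$. Then $\Pi$ extends to a $C^\infty$ map on $\mathcal B$ with $\Pi T=S\Pi$.*

Properties of $S$ now pass to SQP. As an illustration, call a critical point of $f|_{\mathcal M}$ a *strict saddle* if its Riemannian Hessian has a negative eigenvalue.

**Corollary 2 (Transfer of saddle avoidance).** *Let $\eta>0$. For every $z\in B_\delta$, including $z=0$, the starts in $\mathcal M^z$ from which SQP converges to a strict saddle form a null subset of $\mathcal M^z$.*

The usual avoidance theorems [LPP+19, MB25] do not give this when applied to $T$. They say nothing about feasible starts, which form a Lebesgue null set. They also require $\mathsf DT$ to be invertible almost everywhere, whereas it can be singular everywhere (Section 6). For proximal methods, Davis and Drusvyatskiy [DD22] deal with a similar singularity by damping the iteration.

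### 3.2 Factorial merging

**Theorem 2.** *In the setting of Theorem 1, the following hold with $s=1/2$.*

*(a) For all $x\in U$ and $k\ge0$,*

$$
\|T^kx-T^k\Pi x\|\le C^{k+1}(k!)^{-s}\,\|F(x)\|.\tag{7}
$$

*In contrast, $\|T^ky-T^ky'\|\ge C^{-k-1}\|y-y'\|$ for all $y,y'\in\mathcal M$.*

*(b) There is a $C^\infty$ embedding $\iota:\mathcal M\to U$ with $\Pi\iota=\mathrm{id}$, $T\iota=\iota S$ and $\|\iota(y)-y\|\le C\eta^2\|\operatorname{grad}f(y)\|^2$. Every trajectory in $U$ satisfies*

$$
\|x_k-\iota(y_k)\|\le C^{k+1}(k!)^{-s}.\tag{8}
$$

*Furthermore, (7) and (8) hold for every $s<1$ if the constant may also depend on $(s,\eta,\rho)$.*

Part (b) is an exact form of the quadratic closeness observed in [BM18]. Up to a factorially small error, the SQP iterates are Riemannian gradient iterates drawn on the perturbed manifold $\iota(\mathcal M)$.

### 3.3 Sharpness

**Theorem 3.** *Let $F(x)=\|x\|-1$ on $\Omega=\mathbb R^2\setminus\{0\}$.*

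*(a) There is a smooth $f$ with $L=1$ such that, for every $\eta\ge1/L$ and every $\rho$, no $C^1$ submersion onto $\mathcal M$ from a forward invariant neighborhood of $\mathcal M$ fixes $\mathcal M$ and satisfies (3).*

*(b) For every $s>1$ there is a smooth $f$ such that, for all admissible parameters with $\eta>0$, no constant makes (7) true.*

*(c) Fix $\alpha\in(0,1)$ and replace $T$ by the damped map $x\mapsto x-\eta g(x)-\alpha\nabla F(x)^\dagger F(x)$. There are a smooth $f$ and stepsizes $\eta_j\downarrow0$ at which no $C^\infty$ map from a neighborhood of $\mathcal M$ onto $\mathcal M$ fixes $\mathcal M$ and satisfies (3).*

## 4 Proof of Theorem 1

We decrease $\delta$ finitely many times below. The constants $C$ never depend on $\delta$, $\eta$ or $\rho$.

### 4.1 Step lengths and invariant cones

The first lemma uses a global version of the potential function of [BM18].

**Lemma 1 (Products of step lengths).** *We have $T(U)\subset\operatorname{int}U$, and every trajectory in $U$ satisfies $\sum_k\big(\|\Delta(x_k)\|^2+\|F(x_k)\|\big)\le C$. Consequently,*

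$$
\omega_k:=\sup_{x_0\in U}\ \prod_{j=0}^{k-1}\|\Delta(x_j)\|\le\frac{C^k}{\sqrt{k!}},\qquad \omega_0=1 .
$$

*Proof.* Let $x\in U$. Admissibility gives $\|v\|\le\delta$, and $\|\nu\|\le C\|F(x)\|\le C\delta$. The segment from $x$ to $Tx$ therefore stays within $C\delta$ of $\pi x$, and so lies in $\mathcal M_{\delta_0}$. By (6) and Taylor's theorem,

$$
\|F(Tx)\|\le C\|\Delta\|^2\le C_1\|v\|^2+C\delta\|F(x)\|.\tag{9}
$$

The right side is at most $C\delta^2<\delta$, which proves the first claim.

By (4) and (5), $\|\nabla\tilde f(x)-g(x)\|\le C\|F(x)\|$, and $\nabla^2\tilde f[v,v]\le(L+C\delta)\|v\|^2$ along the segment. Also $g\perp\nu$ and $\eta\langle g,v\rangle\le-\|v\|^2$. Hence

$$
\begin{aligned}
\eta\tilde f(Tx)-\eta\tilde f(x)&\le-\|v\|^2+\tfrac12\bar\eta(L+C\delta)\|v\|^2+C\delta\|F(x)\|\\
&\le-\tfrac12\|v\|^2+C\delta\|F(x)\|.
\end{aligned}
$$

Set $\sigma=1/(4C_1)$ and $V=\eta\tilde f+\sigma\|F\|$. Adding $\sigma$ times (9) gives, for small $\delta$,

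$$
V(Tx)-V(x)\le-\tfrac14\|v\|^2-\tfrac\sigma2\|F(x)\|.
$$

Since $|V|\le C$ on $U$, the bound on the sum follows. The AM–GM inequality then gives $\omega_k\le(C/k)^{k/2}$, and $k^k\ge k!$. ∎

For a vector $u$ at $x\in U$, define its tangent and normal sizes

$$
a=\|\mathsf D\pi(x)u\|,\qquad b=\|\nabla F(x)u\|.
$$

Let $a_+,b_+$ be the sizes of $u_+=\mathsf DT(x)u$ at $Tx$. Put $\mu=(1-\bar\eta L)/2$.

**Lemma 2 (Invariant cone).** *We have $b_+\le C\|\Delta(x)\|(a+b)$. There is also $\gamma\in(0,1]$, depending only on $(f,F,\bar\eta)$, such that*

$$
b\le\gamma a\quad\Longrightarrow\quad a_+\ge\mu a\ \text{ and }\ b_+\le\gamma a_+ .
$$

*Proof.* Write $v=-\chi(\eta g)$ with $\chi(w)=w/\sqrt{1+\|w\|^2/\rho^2}$. The matrix $\mathsf D\chi(w)$ is a linear combination of $\mathsf I$ and $ww^{\mathsf T}$ with eigenvalues in $(0,1]$. At $w=\eta g(x)$ it commutes with $\mathsf P_x$. By (5),

$$
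\|\mathsf Dv\|\le C,\qquad\|\mathsf DT\|\le C,\qquad\|\mathsf P_x\mathsf Dv(x)\mathsf P_x\|\le\bar\eta L+C\delta .
$$

*The normal direction.* Differentiating (6) gives

$$
\nabla F(x)u_+=-\nabla^2F(x)[u,\Delta(x)].
$$

Replacing $\nabla F(x)$ by $\nabla F(Tx)$ costs at most $C\|\Delta\|\|u\|$. Together with (4), this proves the bound on $b_+$.

*The tangent direction.* Since $\mathsf P_x\nabla F(x)^\dagger=0$, we have $\|\mathsf P_x\mathsf D\nu(x)\|\le C\|F(x)\|\le C\delta$. Also $\|u-\mathsf P_xu\|\le Cb$. Therefore

$$
\|\mathsf P_xu_+\|\ge(1-\bar\eta L)\|\mathsf P_xu\|-Cb-C\delta\|u\|.
$$

Both $\mathsf D\pi(x)$ and $\mathsf D\pi(Tx)$ are within $C\delta$ of $\mathsf P_x$, so $a_+\ge(2\mu-C_2\delta)a-C_2b$ for a constant $C_2$.

Choose $\gamma\le1$ with $C_2\gamma\le\mu/2$, and require $C_2\delta\le\mu/2$. If $b\le\gamma a$, then $a_+\ge\mu a$. For small $\delta$ we also get $b_+\le C\delta a\le\gamma\mu a\le\gamma a_+$. ∎

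**Lemma 3 (Level sets do not fold).** *For all $z\in B_\delta$ and $k\ge0$, the map $\pi T^k:\mathcal M^z\to\mathcal M$ is a diffeomorphism whose inverse is $C\mu^{-k}$-Lipschitz. In particular,*

$$
\|T^kx-T^kx'\|\ge\mu^k\|x-x'\|/C\qquad\text{for }x,x'\in\mathcal M^z.\tag{10}
$$

*Proof.* A vector $u$ tangent to $\mathcal M^z$ has $b=0$, so Lemma 2 gives $\|\mathsf D(\pi T^k)u\|\ge\mu^k\|u\|/C$. The map is thus a local diffeomorphism between compact connected manifolds, hence a covering.

The maps $\pi\big((1-t)T^j+tT^{j+1}\big)$, for $0\le t\le1$ and $j<k$, form a homotopy between it and the diffeomorphism $\pi|_{\mathcal M^z}$. The covering is therefore onto on fundamental groups and has one sheet. The Lipschitz bound follows from the derivative bound, because intrinsic and Euclidean distances on $\mathcal M$ are comparable. Finally, (10) holds because $\pi$ is Lipschitz. ∎

### 4.2 Proof of Theorem 1

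**Step 1: Construct the projection.** Let $\phi_k=\pi T^k|_{\mathcal M}$ and define

$$
\Pi_k=\phi_k^{-1}\,\pi\,T^k:U\to\mathcal M .
$$

Thus $\Pi_kx$ is the feasible start whose $k$-th iterate has the same nearest point as $T^kx$. The map $\Pi_k$ fixes $\mathcal M$. By Lemma 3 it restricts to a diffeomorphism on each level set, so $(\Pi_k,F):U\to\mathcal M\times B_\delta$ is a diffeomorphism.

Fix $x\in U$ and $k$. Define a smooth curve $c:[0,1]\to U$ by

$$
\Pi_k\,c(t)=\Pi_kx,\qquad F(c(t))=tF(x).
$$

It joins $c(0)=\Pi_kx$ to $c(1)=x$. For fixed $t$, let $a_j,b_j$ be the sizes of $u_j=\frac{d}{dt}T^jc(t)$. Then $b_0=\|F(x)\|$. Also $a_k=0$, because $\pi T^kc(t)$ is constant.

We claim that $\gamma a_j\le b_j$ for all $j\le k$. Otherwise $b_j<\gamma a_j$ for some $j$, and Lemma 2 would give $a_k\ge\mu^{k-j}a_j>0$. The first bound of Lemma 2 now yields

$$
b_{j+1}\le C\,\|\Delta(T^jc(t))\|\,b_j\qquad(j<k).
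$$

It follows that $\|u_j\|\le Cb_j\le C^{j+1}\omega_j\|F(x)\|$. Integrating in $t$, we obtain

$$
\|T^jx-T^j\Pi_kx\|\le C^{j+1}\omega_j\|F(x)\|\qquad(j\le k).\tag{11}
$$

The map $\phi_j^{-1}\pi$ is $C\mu^{-j}$-Lipschitz, and it sends the two points in (11) to $\Pi_jx$ and $\Pi_kx$. By Lemma 1,

$$
\sup_{x\in U}\|\Pi_jx-\Pi_kx\|\le C^{j+1}/\sqrt{j!}\qquad(j\le k).\tag{12}
$$

Hence $\Pi_k$ converges uniformly to a map $\Pi$ that fixes $\mathcal M$. Letting $k\to\infty$ in (11) gives

$$
\|T^jx-T^j\Pi x\|\le C^{j+1}\omega_j\|F(x)\|\qquad(j\ge0).\tag{13}
$$

**Step 2: Prove smoothness.** Call a sequence of maps $h_k$ *tame* if for each $r$ there is $A_r$ with $\|h_k\|_{C^r}\le A_r^{k+1}$ for all $k$. Fix $\rho$, and regard all maps as functions of $(x,\eta)\in U\times I$, where $I$ is the compact interval of admissible stepsizes.

By Lemma 3 and Lemma 4(i) in the appendix, the sequences $T^k$, $\phi_k^{-1}$ and $\Pi_k$ are tame. By (12), the differences $\Pi_{k+1}-\Pi_k$ are negligible in $C^0$. Interpolation (Lemma 4(ii)) makes them negligible in every $C^r$. Thus $\Pi$ is $C^\infty$ on $U\times I$.

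The sequence $T^k-T^k\Pi$ is now also tame, and it is negligible in $C^0$ by (13). The same argument shows that

$$
\|T^k-T^k\Pi\|_{C^1}\ \text{ is negligible.}\tag{14}
$$

**Step 3: Identify the dynamics.** Write $x\sim x'$ if $\|T^kx-T^kx'\|$ is negligible. This is an equivalence relation on $U$, and $x\sim x'$ holds if and only if $Tx\sim Tx'$. By (13), $x\sim\Pi x$. By (10), distinct points of one level set are never equivalent. Therefore

$$
x\sim x'\iff\Pi x=\Pi x'.
$$

Applying this to $Tx\sim T\Pi x$ proves (3).

For a tangent vector $u$ at $y\in\mathcal M$ with $\|u\|\le\delta$, we have $\|F(y+u)\|\le C\|u\|^2$, so $y+u\in U$. Since $\Pi$ fixes $\mathcal M$, its differential fixes tangent vectors, and so $R$ is a retraction. On $\mathcal M$ we have $Ty=y-\eta_yg(y)$, so $S=\Pi T|_{\mathcal M}$, and (3) reads $\Pi T=S\Pi$. Together with (13) at $j=0$, this proves (a).

The description of $\sim$ shows that $\Pi|_{\mathcal M^z}$ and $S$ are injective. Suppose that $\mathsf D\Pi(x)u=0$. Then $\|\mathsf DT^k(x)u\|$ is negligible by (14). By Lemma 2, $u$ cannot be a nonzero vector of the cone $\{b\le\gamma a\}$. Nonzero vectors tangent to $\mathcal M^z$, and their images under $\mathsf DT$, are nonzero vectors of this cone. Hence $\Pi|_{\mathcal M^z}$ and $S$ are injective local diffeomorphisms. Their images are open and closed in $\mathcal M$, which proves (b).

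**Step 4: Prove descent.** Let $y\in\mathcal M$, $g=g(y)$, $v=v(y)$ and $\bar y=\pi(y+v)$. By (5),

$$
f(\bar y)=\tilde f(y+v)\le f(y)-\|g\|\|v\|+\tfrac12(L+C\delta)\|v\|^2 .
$$

Both $\bar y$ and $Sy$ lie within $C\|F(y+v)\|\le C\|v\|^2$ of $y+v$. On the segment between them, $\|\nabla\tilde f\|\le\|g\|+C\|v\|\le C\|g\|$. Thus $f(Sy)\le f(\bar y)+C\|g\|\|v\|^2$. Since $\|v\|\le\min\{\bar\eta\|g\|,\delta\}$,

$$
f(Sy)\le f(y)-\big(1-\tfrac12\bar\eta L-C\delta\big)\|g\|\|v\|.
$$

The factor in parentheses is at least $1/2$ for small $\delta$, which proves (c).

**Step 5: Compare with geodesics.** At $\eta=0$, the map $T$ fixes $\mathcal M$ and $\mathsf DT(y)=\mathsf P_y$. Then (3) reads $\Pi T=\Pi$, and differentiation gives $\mathsf D\Pi(y)=\mathsf D\Pi(y)\mathsf P_y=\mathsf P_y$. So $\Pi-\pi$ vanishes on $\mathcal M$ for all $\eta$, and its differential vanishes on $\mathcal M$ for $\eta=0$. Joint smoothness gives

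$$
\|\Pi x-\pi x\|\le C'(\eta+\|F(x)\|)\|F(x)\|.
$$

Take $x=y+u$, and use the fact that $\pi(y+u)=\operatorname{Exp}_y(u)+O(\|u\|^3)$ [AM12]. This proves (d).

**Step 6: Prove uniqueness.** Let $\hat\Pi$ be another map with the stated properties, and let $\hat S=\hat\Pi T|_{\mathcal M}$. Then

$$
\hat S^k\hat\Pi x-\hat S^k\Pi x=\hat\Pi T^kx-\hat\Pi T^k\Pi x,
$$

which is negligible by (13). Since $\hat S^{-1}$ is Lipschitz, $\hat\Pi x=\Pi x$. ∎

### 4.3 Proofs of the corollaries

For Corollary 1, the set $\mathcal B$ is open because $T(U)\subset\operatorname{int}U$. Define $\Pi x=S^{-k}\Pi T^kx$ for any $k$ with $T^kx\in\operatorname{int}U$. This does not depend on $k$, since $\Pi T=S\Pi$ on $U$. The extension is smooth and satisfies the same identity.

For Corollary 2, at a critical point $y_\star$ we have $\mathsf DS(y_\star)=\mathsf I-\eta\operatorname{Hess}f(y_\star)$. At a strict saddle this has an eigenvalue greater than one. For a diffeomorphism of a manifold, the points whose orbits converge to such fixed points form a null set $N$ [LPP+19, Theorem 2]. If $x_k$ converges to a strict saddle, then so does $y_k$, and hence $\Pi x_0\in N$. The claim follows because $\Pi|_{\mathcal M^z}$ is a diffeomorphism. ∎

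## 5 Proof of Theorem 2

Part (a) follows from (10), (13) and Lemma 1.

**Step 1: Construct the invariant manifold.** Define $\iota_k=T^kS^{-k}:\mathcal M\to U$. For $y\in\mathcal M$, the point $x=TS^{-k-1}y$ satisfies $\Pi x=S^{-k}y$. By (13),

$$
\|\iota_{k+1}(y)-\iota_k(y)\|=\|T^kx-T^k\Pi x\|\le C^{k+1}\omega_k .
$$

The sequence $\iota_k$ is tame, so by Lemma 4 it converges in every $C^r$ to a map $\iota$. Passing to the limit in $\Pi\iota_k=\mathrm{id}$ and $T\iota_k=\iota_{k+1}S$ gives $\Pi\iota=\mathrm{id}$ and $T\iota=\iota S$. The first identity makes $\iota$ an embedding.

Since $\omega_{k+i}\le\omega_k\omega_i$, summing the tail gives $\|\iota-\iota_k\|_{C^0}\le C^{k+1}\omega_k$. For any trajectory we have $T^k\Pi x_0=\iota_k(y_k)$, so (13) yields

$$
\|x_k-\iota(y_k)\|\le C^{k+1}\omega_k .\tag{15}
$$

This proves (8) with $s=1/2$.

**Step 2: Prove quadratic closeness.** We have $Sy=y+v+O(\|v\|^2)$, and so (5) gives $\mathsf P_yg(Sy)=g(y)+\operatorname{Hess}f(y)v+O(\|v\|^2)$. Hence $\|g(Sy)\|\ge\mu\|g(y)\|$ for small $\delta$. By Theorem 1(a),

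$$
\|\Delta(x_k)\|\le\eta\|g(y_k)\|+C\|F(x_k)\|.\tag{16}
$$

Thus (9) gives $\|F(x_{k+1})\|\le C_3\eta^2\|g(y_k)\|^2+C_3\delta\|F(x_k)\|$ for a constant $C_3$.

Require $C_3\delta\le\mu^2/2$. By induction, every trajectory with a feasible start satisfies $\|F(x_k)\|\le2C_3\mu^{-2}\eta^2\|g(y_k)\|^2$. Apply this to the start $S^{-k}y$, for which $x_k=\iota_k(y)$ and $y_k=y$. Letting $k\to\infty$ gives

$$
\|\iota(y)-y\|\le C\|F(\iota(y))\|\le C\eta^2\|g(y)\|^2 .
$$

**Step 3: Improve the exponent.** Fix $s\in(1/2,1)$ and put $p=1/s$. It suffices to show that

$$
\sum_j\|\Delta(x_j)\|^p\le C'\tag{17}
$$

uniformly over trajectories. Indeed, AM–GM then gives $\omega_k\le(C'/k)^{sk}$, which we insert in (13) and (15).

By (16) and Lemma 1, the case $\eta=0$ is immediate, and for $\eta>0$ we only need to bound $\sum_j\|g(y_j)\|^p$. Let $n(t)$ count the indices $j$ with $t/2<\|g(y_j)\|\le t$. For each such index, a minimizing geodesic from $y_j$ to $y_{j+1}$ has length at most $Ct$, so $\|g\|\le Ct$ along it. Consequently,

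$$
\big(f(y_{j+1}),f(y_j)\big)\subseteq f\big(\{y\in\mathcal M:\|g(y)\|\le Ct\}\big).
$$

By Theorem 1(c), these intervals are disjoint and have length at least $t^2/C'$. By Lemma 5 in the appendix, the set on the right has measure at most $C't^{1-\beta}$, for any fixed $\beta\in(0,1)$. Hence $n(t)\le C't^{-1-\beta}$. Choosing $\beta<p-1$ and summing $t^pn(t)$ over $t=2^{-i}G_f$ proves (17). ∎

## 6 Proof of Theorem 3

We use the coordinates $(\theta,z)$, where $\theta$ is the polar angle and $z=\|x\|-1$. For smooth periodic functions $p$ and $q$, let

$$
f=(1+z)\big(p(\theta)+zq(\theta)\big).
$$

In the polar frame $(e_r,e_\theta)$ we have $g=(p'+zq')e_\theta$. Thus $Tx=e_r-we_\theta$, where $w=\chi(\eta(p'+zq'))$ and $\chi$ is the cap function from Lemma 2. In coordinates,

$$
\theta_+=\theta-\arctan w,\qquad z_+=\sqrt{1+w^2}-1,\qquad\det\mathsf DT=\frac{w\,\partial_zw}{\sqrt{1+w^2}}.\tag{18}
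$$

If $q=0$, then $\mathsf DT$ is singular everywhere, as claimed after Corollary 2. For parts (a) and (b) we take $q=-\cos\theta+\frac18\sin2\theta$, which has $q'>0$ on the closed upper half circle.

### 6.1 The stepsize threshold

Take $p=-\cos\theta$, so that $L=1$. Suppose that a map $\Pi$ as in (a) exists, and let $S=\Pi T|_{\mathcal M}$. The minimizer $e_1$ and the maximizer $-e_1$ are fixed points, with $S'(e_1)=1-\eta$ and $S'(-e_1)=1+\eta$. Differentiating (3) at $y\in\mathcal M$ gives

$$
\mathsf D\Pi(Ty)\,\mathsf DT(y)=S'(y)\,\mathsf D\Pi(y).\tag{19}
$$

If $\eta>1$, then $S'$ vanishes at some $y$ in the open upper half circle. There $w>0$ and $\partial_zw>0$, so $\mathsf DT(y)$ is invertible by (18). Then (19) gives $\mathsf D\Pi(Ty)=0$, which is impossible for a submersion.

At $y=e_1$, the $z$-component of (19) reads

$$
-\eta\,q'(0)=(1-\eta)\,\partial_z\Pi(e_1).
$$

This is impossible for $\eta=1$, which proves (a). For $\eta<1$, the same formula shows that $\Pi$ must depend on both $f$ and $\eta$, and that its fiber at $e_1$ becomes tangent to $\mathcal M$ as $\eta\uparrow1/L$.

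### 6.2 The factorial exponent

Choose an integer $j\ge2$ with $s_j:=(2j-1)/(2j-2)<s$, and take $p=\sin^{2j}\theta$. Consider the region

$$
0<\theta\le\theta_0,\qquad0\le z\le\theta^{2j}.
$$

For small $\theta_0$, we have $w\asymp\theta^{2j-1}$ and $\partial_zw\asymp1$ in this region. Hence $\theta/2\le\theta_+<\theta$ and $z_+=O(\theta^{4j-2})\le\theta_+^{2j}$, so the region is forward invariant. Moreover, $\theta_+^{-(2j-2)}\le\theta^{-(2j-2)}+C'$.

The trajectory of $y=(\theta_0,0)$ therefore satisfies $\theta_i\ge(i+1)^{-1/(2j-2)}/C'$. By (18),

$$
|\det\mathsf DT^k(y)|\ge(C')^{-k}(k!)^{-s_j}.
$$

Suppose that (7) held with exponent $s$. By Theorem 1(b), the fiber of $\Pi$ through $y$ is a smooth curve parametrized by $z$. Apply (7) on this curve, divide by $|z|$, and let $z\to0$. This gives $\|\mathsf DT^k(y)u\|\le(C')^{k+1}(k!)^{-s}$ for a fixed $u\ne0$. Since $\|\mathsf DT^k\|$ grows at most exponentially, $|\det\mathsf DT^k(y)|\le(C')^{k+1}(k!)^{-s}$. This contradicts $s>s_j$ and proves (b).

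### 6.3 Damping

We use a resonance obstruction of the kind found in normal form theory. Put $\lambda=1-\alpha$ and $\Lambda=1+\eta$. Take $p=\cos\theta$, and let $q'$ have Taylor series $\sum_{i\ge2}t_i\theta^i$ at $0$. With $w=\eta(p'+zq')$, the damped map is

$$
\theta_+=\theta-\arctan\frac{w}{1+\lambda z},\qquad z_+=\sqrt{(1+\lambda z)^2+w^2}-1 .
$$

Its linear part at $(0,0)$ is $\operatorname{diag}(\Lambda,\lambda)$. For $j\ge2$, let $\eta_j=\lambda^{-1/(j-1)}-1$, so that $\lambda=\Lambda^{1-j}$ when $\eta=\eta_j$.

*Claim.* Fix $t_2,\dots,t_{j-1}$ and $\eta=\eta_j$. There is at most one value of $t_j$ for which some $q$ with these coefficients admits a smooth solution of (3) near $(0,0)$ with $\Pi(\theta,0)=\theta$.

Let $(T,\Pi)$ and $(\hat T,\hat\Pi)$ be two solutions, and let $\tau=\hat t_j-t_j$. Write $O_l$ for terms that vanish to order at least $l$ at $(0,0)$. The formulas above give

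$$
\hat T-T=(-\eta\tau\theta^jz,\,0)+O_{j+2}.
$$

Since $\lambda\ne\Lambda$, the linear terms of (3) force both projections to equal $\theta+O_2$.

Suppose that $\hat\Pi-\Pi=h+O_{l+1}$, where $h$ is homogeneous of degree $l$ and $2\le l\le j+1$. Then $h(\theta,0)=0$, and

$$
\hat\Pi\hat T-\Pi T=h(\Lambda\theta,\lambda z)-\eta\tau\theta^jz+O_{l+1}.
$$

Setting $z=0$ gives $\hat S-S=O_{l+1}$, and hence $\hat S\hat\Pi-S\Pi=\Lambda h+O_{l+1}$. By (3),

$$
h(\Lambda\theta,\lambda z)-\Lambda h(\theta,z)=\eta\tau\theta^jz+O_{l+1}.
$$

The left side multiplies each monomial $\theta^az^b$ of $h$, where $b\ge1$, by $\Lambda^{a-(j-1)b}-\Lambda$. This factor vanishes exactly when $a+b=1+jb$. It is nonzero for $l\le j$, so $h=0$ in those degrees, and by induction we reach $l=j+1$. There the coefficient of $\theta^jz$ on the left is zero. Thus $\tau=0$, which proves the claim.

Now choose $t_2,t_3,\dots\in\{0,1\}$ in turn, each avoiding its exceptional value. By Borel's lemma and a cutoff, some smooth periodic $q$ has these coefficients. The resulting $f$ proves (c). ∎

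## 7 Example

For orthogonality constraints, the equivalence holds from every start at which SQP is defined.

**Example 1 (SQP on the Stiefel manifold).** Let $\Omega$ be the set of matrices $X\in\mathbb R^{d\times r}$ of rank $r<d$, and let $F(X)=X^{\mathsf T}X-\mathsf I$, with values in the symmetric matrices. Suppose that $f$ is smooth and $\|\nabla f(X)\|_{\rm F}\le K(1+\|X\|_{\rm op})$. For the plain method (1),

$$
\nu(X)=-\tfrac12X\big(\mathsf I-(X^{\mathsf T}X)^{-1}\big),\qquad X_{k+1}^{\mathsf T}X_{k+1}=\mathsf I+\Delta(X_k)^{\mathsf T}\Delta(X_k),
$$

where the second identity follows from (6). Let $e_k=\|\Delta(X_k)\|_{\rm op}$. The singular values of $X_{k+1}$ lie in $[1,(1+e_k^2)^{1/2}]$, so the iterates remain in $\Omega$ and

$$
e_{k+1}\le\frac{e_k^2}{2\sqrt{1+e_k^2}}+\eta K(2+e_k)\le\big(\tfrac12+\eta K\big)e_k+2\eta K .
$$

If $\eta K\le1/4$, then $\limsup_ke_k\le8\eta K$. For all $\eta$ below a threshold independent of $X_0$, every trajectory therefore enters $U$. By Corollary 1, $\Pi$ is smooth on all of $\Omega$, and $\Pi X_k$ is an exact Riemannian gradient sequence from every full-rank start.

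The case $r=1$, $f(x)=\frac12x^{\mathsf T}Ax$ is the eigenvalue iteration of [BM18]. There the equivalence holds on $\mathbb R^d\setminus\{0\}$.

## 8 Conclusion

We showed that first-order SQP with short steps projects exactly onto Riemannian gradient descent, and that the information lost in the projection decays factorially fast. Our proof assumes a compact constraint manifold and does not give numerical values for $\delta$. Explicit constants for matrix manifolds, and an analogous equivalence for methods with momentum, remain open.

## Appendix A: Proof of technical results

### A.1 Tame sequences

**Lemma 4.** *Consider smooth maps on $\mathcal M$ or $U$, possibly depending smoothly on a parameter $\eta$ in a compact interval. The $C^r$ norms include derivatives in $\eta$.*

*(i) The iterates of a self-map form a tame sequence. Compositions of two tame sequences are tame. If $\phi_k$ is a tame sequence of diffeomorphisms of $\mathcal M$ with $\|(\mathsf D_y\phi_k)^{-1}\|\le A^{k+1}$, then $\phi_k^{-1}$ is tame.*

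*(ii) If $h_k$ is tame and $\|h_k\|_{C^0}$ is negligible, then $\|h_k\|_{C^r}$ is negligible for every $r$.*

*Proof.* We work in a fixed finite atlas and treat $\eta$ as an extra coordinate that the maps preserve.

(i) The claim on compositions follows from the chain rule. For a self-map $H$, we have $\mathsf D^rH^{k+1}=(\mathsf DH\circ H^k)\,\mathsf D^rH^k+E$. Here $E$ is a polynomial, independent of $k$, in derivatives of $H$ and in derivatives of $H^k$ of order less than $r$. By induction on $r$, the term $E$ grows at most exponentially in $k$, and so does the solution of this recursion.

For inverses, the hypotheses bound the first derivative exponentially. Differentiating $\phi_k\phi_k^{-1}=\mathrm{id}$ a total of $r\ge2$ times expresses $\mathsf D^r\phi_k^{-1}$ as $(\mathsf D\phi_k)^{-1}$ times a fixed polynomial in derivatives of $\phi_k$ and lower derivatives of $\phi_k^{-1}$. Induction on $r$ finishes the proof.

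(ii) On a compact convex set with nonempty interior, the interpolation inequality

$$
\|h\|_{C^r}\le C'\,\|h\|_{C^0}^{1/2}\,\|h\|_{C^{2r}}^{1/2}
$$

holds [Hör76, Appendix A]. In the coordinates $(\pi,F,\eta)$ and charts of $\mathcal M$, finitely many such sets cover the domain. A negligible sequence times an exponential one is negligible, and so is its square root. ∎

### A.2 Near-critical values

**Lemma 5 (Yomdin).** *For every $\beta\in(0,1)$ there is $C'$ such that, for all $t>0$, the set $f(\{y\in\mathcal M:\|g(y)\|\le t\})$ has Lebesgue measure at most $C't^{1-\beta}$.*

*Proof.* We recall the reduction to the following polynomial case [Yom83, YC04]. Let $Q$ be a polynomial of degree at most $r$ in $d$ variables. Its values at the points of a ball of radius $\ell$ where $\|\nabla Q\|\le t$ can be covered by $N(d,r)$ intervals of length $t\ell$.

It suffices to consider small $t$. Let $d=\dim\mathcal M$ and $\ell=t^{1/r}$, and cover $\mathcal M$ by $O(\ell^{-d})$ coordinate balls of radius $\ell$. On each ball, $f$ differs from its Taylor polynomial of degree $r$ by $O(t\ell)$, and their gradients differ by $O(t)$. Each ball therefore contributes measure $O(t\ell)$. The total is $O(t^{1-(d-1)/r})$, and we take $r$ large. ∎
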